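\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cH}{\widetilde H}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nz}[1]{\|#1\|}
\newcommand{\no}[1]{\|#1\|_{H^1(\Omega)}}

\title{An error identity for a mixed finite element method\\
in Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Karkulik's quasi-optimality theorem for a mixed
  discretization of Dirichlet boundary control in the energy space.
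  Without control constraints, the optimal state is a multiple of the difference
  of a Neumann and a Dirichlet solution of one Poisson equation. The Ritz
  projections of these two solutions are linked to the discrete state by an exact
  identity. This identity yields unique solvability and quasi-optimality on bounded
  Lipschitz domains, for every finite-dimensional subspace of $H^1(\Omega)$
  containing the constants. It also yields the optimal $H^1$ and $L_2$ rates for
  linear elements on shape-regular meshes of convex polygons and polyhedra.
  By a separate argument we recover the best approximation result for control
  constraints, where the domain is a convex polygon and the state is assumed to
  lie in $H^2(\Omega)$. For constant bounds and linear elements on shape-regular
  meshes, we obtain the rate $\OO(h)$ in $H^1(\Omega)$ in that setting.
\end{abstract}

\section{Introduction}
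Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with boundary $\Gamma$, let
$u_d\in L_2(\Omega)$ be a \textit{desired state}, and let $\lambda>0$.
This note deals with the problem to minimize
\begin{align}\label{eq:problem}
  J(u):=\frac12\|u-u_d\|_{L_2(\Omega)}^2+\frac\lambda2\no{u}^2
  \qquad\text{subject to}\quad -\Delta u=0\ \text{ in }\Omega.
\end{align}
The \textit{control} is the trace $g$ of $u$, which may in addition be required
to satisfy $a\le g\le b$. Since $u$ is harmonic, $\no{u}$ is equivalent to
$\|g\|_{H^{1/2}(\Gamma)}$. A source term in the state equation can be absorbed
into $u_d$.

Finite element methods which measure a Dirichlet control by the energy of its
harmonic extension were analyzed by Of, Phan, and Steinbach~\cite{OPS}, by
Chowdhury, Gudi, and Nandakumaran~\cite{CGN}, and by Winkler~\cite{Winkler}.
Karkulik~\cite{K} uses the full norm, as in~\eqref{eq:problem}, and imposes the state
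equation by a Lagrange multiplier. His main theorem says that the resulting mixed
method is uniquely solvable and quasi-optimal in $H^1(\Omega)$. On convex polygons
he obtains the rates $\OO(h)$ in $H^1(\Omega)$ and $\OO(h^2)$ in $L_2(\Omega)$.

We know of two routes to this theorem. The first, taken in~\cite{K}, treats the
method as a nonconforming one. It combines a Strang lemma, a duality estimate for
the consistency error, and an approximation result for discrete harmonic functions
based on the Scott--Zhang operator. The $L_2$ rate then requires a dual control
problem, a nonconforming Aubin--Nitsche lemma, and a regularity result proved by
means of very weak solutions. The second and shorter route is the theory of saddle
point problems~\cite{Brezzi}, which Langer, L\"oscher, Steinbach, and
Yang~\cite[Remark~2 and Lemma~5]{LLSY} apply to the same system, up to the values
of the coefficients. They verify an inf-sup condition and bound the error in terms
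of the best approximation by discrete harmonic functions. To arrive at the theorem,
one removes the restriction to such functions in a third step, using the inf-sup
condition again. For fixed $\lambda$, the $L_2$ rate calls for a further argument.

Our purpose is to replace these steps by one identity. The optimal state is
$u=(y-\varphi)/\lambda$, where $y$ and $\varphi$ solve the same Poisson equation
with homogeneous Neumann and Dirichlet conditions, respectively. Let $z_h$ be the
same combination of the Ritz projections of $y$ and $\varphi$. Testing the discrete
problem once shows that the discrete state $u_h$ satisfies
\begin{align*}
  \|u-u_h\|_{L_2(\Omega)}^2+\|u_h-z_h\|_{L_2(\Omega)}^2
  +\frac{2\lambda}{\lambda+1}\|\nabla(u_h-z_h)\|_{L_2(\Omega)}^2
  =\|u-z_h\|_{L_2(\Omega)}^2 .
\end{align*}
The right-hand side involves only two ordinary Galerkin errors for the Poisson
equation, and no derivatives of them. Therefore solvability, the $H^1$ estimate, and
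the $L_2$ estimate can all be read off from it. We need no inf-sup condition,
consistency estimate, discrete extension operator, or dual control problem, and
the quasi-optimality constant does not depend on the shape of the elements.
For completeness we also treat control constraints. The proof of the main theorem
is independent of that part.

Several ingredients are known. The boundary condition
$\partial_n(\lambda u+\varphi)=0$ belongs to the optimality system of~\cite{OPS},
cf.~\cite[(2.22)]{LLSY}. Comparison with an auxiliary discrete solution computed from
exact data is a standard device in optimal control. The Neumann and Dirichlet Ritz
projections are used together in the analysis of mixed methods for the biharmonic
equation, cf.~\cite{Scholz,FO}. Our contribution is the choice of $z_h$ and the resulting
identity, which we have not seen used for this problem. In the constrained case we
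follow the technique of Falk~\cite{Falk}, as does~\cite{K}. For the rate in that case we
borrow the idea of local $L_1$ estimates on the boundary from the work of Drouet and
Hild~\cite{DH} on the Signorini problem. Optimal energy norm rates for a related
constrained scheme are due to Gudi and Sau~\cite{GS}.

\section{Problem statement and main results}
\subsection{Notation}
We write $(\cdot,\cdot)$ and $\nz{\cdot}$ for the scalar product and the norm of
$L_2(\Omega)$. For $f\in L_2(\Omega)$, let $v_f\in H^1_0(\Omega)$ be the weak solution
of $-\Delta v_f=f$. The harmonic functions form the closed subspace
\begin{align*}
  \cH^1(\Omega):=\{v\in H^1(\Omega)\mid(\nabla v,\nabla\psi)=0
  \text{ for all }\psi\in H^1_0(\Omega)\},
\end{align*}
and solvability of the Dirichlet problem means that
$H^1(\Omega)=\cH^1(\Omega)\oplus H^1_0(\Omega)$.

Throughout, $\Ss_h\subset H^1(\Omega)$ is any finite-dimensional subspace containing
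the constants, and $\Ss_{h,0}:=\Ss_h\cap H^1_0(\Omega)$. We call $v_h\in\Ss_h$
\textit{discrete harmonic} if $(\nabla v_h,\nabla\psi_h)=0$ for all
$\psi_h\in\Ss_{h,0}$, and denote the space of these functions by $\widetilde\Ss_h$. Set
\begin{align*}
  \eta_h:=\sup_{\nz{f}=1}\ \inf_{v_h\in\Ss_{h,0}}\no{v_f-v_h}.
\end{align*}
The main example is the space $\Ss^1(\Tt_h)$ of continuous piecewise affine functions on
a conforming, shape-regular simplicial mesh $\Tt_h$ with maximal element diameter $h$.
Constants hidden in $\lesssim$ depend only on $\Omega$ and $\lambda$ and, in estimates
containing a power of $h$, on the shape regularity of $\Tt_h$.

\subsection{The continuous minimization problem}
The form $B(v,w):=(\lambda+1)(v,w)+\lambda(\nabla v,\nabla w)$ is an equivalent scalar
product on $H^1(\Omega)$, and $J(v)=\frac12B(v,v)-(u_d,v)+\frac12\nz{u_d}^2$. By the
projection theorem, $J$ has exactly one minimizer $w$ on every nonempty closed convex
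set $K\subset H^1(\Omega)$, and $w\in K$ is characterized by
\begin{align}\label{eq:foc}
  B(w,v-w)\ge(u_d,v-w)\quad\text{for all }v\in K.
\end{align}
If $K$ is a subspace, this says that $B(w,v)=(u_d,v)$ for all $v\in K$.
If $K$ contains a constant $c$, then $J(w)\le J(c)$ gives
\begin{align}\label{eq:stab}
  \no{w}\lesssim\nz{u_d}+|c|.
\end{align}
The unconstrained problem~\eqref{eq:problem} is the case $K=\cH^1(\Omega)$, where we take $c=0$.

\subsection{Finite element discretization of the unconstrained problem}
The method of~\cite{K} seeks $(u_h,\varphi_h)\in\Ss_h\times\Ss_{h,0}$ with
\begin{align}\label{eq:disc}
  \begin{aligned}
    B(u_h,v_h)+(\nabla\varphi_h,\nabla v_h)&=(u_d,v_h)&&\text{for all }v_h\in\Ss_h,\\
    (\nabla u_h,\nabla\psi_h)&=0&&\text{for all }\psi_h\in\Ss_{h,0}.
  \end{aligned}
\end{align}
The following two statements contain Theorem~2 and Corollary~3 of~\cite{K}.

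\begin{theorem}\label{thm:main}
  Problem~\eqref{eq:disc} has exactly one solution. If $u$ solves the unconstrained
  problem~\eqref{eq:problem}, then
  \begin{align*}
    \no{u-u_h}\lesssim\inf_{w_h\in\Ss_h}\no{u-w_h}+\eta_h\nz{u_d}.
  \end{align*}
\end{theorem}

\begin{cor}\label{cor:rates}
  If, in addition, $\Omega$ is a convex polygon or polyhedron in $\R^d$, $d\in\{2,3\}$, and
  $\Ss_h\supseteq\Ss^1(\Tt_h)$, then
  \begin{align*}
    \no{u-u_h}&\lesssim h\nz{u_d},&
    \|u-u_h\|_{L_2(\Omega)}&\lesssim h^2\nz{u_d},\\
    \|u-u_h\|_{H^{1/2}(\Gamma)}&\lesssim h\nz{u_d},&
    \|u-u_h\|_{L_2(\Gamma)}&\lesssim h^{3/2}\nz{u_d}.
  \end{align*}
\end{cor}

\subsection{Finite element discretization of the constrained problem}
Let $a,b:\Gamma\to[-\infty,\infty]$ be measurable, with $a\le c\le b$ for some $c\in\R$.
(The stability bound in~\cite[Lemma~1]{K} presupposes this with $c=0$.)
A subscript ``ad'' restricts a space to those functions whose trace lies between
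$a$ and $b$ almost everywhere. The constrained problem is to minimize $J$ on
$\cH^1_{\ad}(\Omega)$. Its discretization seeks
$(u_h,\varphi_h)\in\Ss_{h,\ad}\times\Ss_{h,0}$ with
\begin{align}\label{eq:disc:con}
  \begin{aligned}
    B(u_h,v_h-u_h)+(\nabla\varphi_h,\nabla(v_h-u_h))&\ge(u_d,v_h-u_h)
      &&\text{for all }v_h\in\Ss_{h,\ad},\\
    (\nabla u_h,\nabla\psi_h)&=0&&\text{for all }\psi_h\in\Ss_{h,0}.
  \end{aligned}
\end{align}
Solvability and part~(i) of the next theorem correspond to~\cite[Theorem~4]{K}.
Part~(ii) supplies the $H^1$ rate left open in~\cite[Remark~5]{K}.

\begin{theorem}\label{thm:con}
  Problem~\eqref{eq:disc:con} has exactly one solution. Suppose further that
  $\Omega\subset\R^2$ is a convex polygon and that the solution $u$ of the constrained
  problem lies in $H^2(\Omega)$.
  \begin{enumerate}
    \item[(i)] For every $\eps>0$,
    \begin{align*}
      \no{u-u_h}\le C_\eps\Bigl[\inf_{w_h\in\widetilde\Ss_{h,\ad}}
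      \Bigl(\nz{\nabla(u-w_h)}+\|u-w_h\|_{H^{-1/2+\eps}(\Gamma)}^{1/2}\Bigr)+\eta_h\Bigr].
    \end{align*}
    \item[(ii)] If $a$ and $b$ are constant and $\Ss_h\supseteq\Ss^1(\Tt_h)$, then
    $\no{u-u_h}\le Ch$.
  \end{enumerate}
  The constants depend only on $\Omega$, $\lambda$, $c$, $\nz{u_d}$, $\|u\|_{H^2(\Omega)}$,
  and on $\eps$ or the shape regularity, respectively.
\end{theorem}

\begin{remark}
  In~\cite{K}, a data-dependent factor in front of $\eta_h$ arises in the proofs of both
  theorems but is not displayed in their statements. It cannot be omitted. Take
  $\Ss_h=\Ss^1(\Tt_h)$ with more than $d+1$ boundary nodes. Harmonic piecewise affine
  functions are affine, so some $v_h\in\widetilde\Ss_h$ is not harmonic. Choose
  $\chi\in C_c^\infty(\Omega)$ with $(\nabla\chi,\nabla v_h)\ne0$ and let $u_d=-\Delta\chi$.
  Then $u=0$, whereas $B(u_h,v_h)=(u_d,v_h)\neq0$. Scaling $\chi$ makes the error
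  arbitrarily large while the infimum stays zero. With bounds wide enough to be inactive,
  the same example applies to~\eqref{eq:disc:con}.
\end{remark}

\section{Analysis of the continuous problem}
\subsection{Splitting into two Poisson problems}
With the optimal state $u$ we associate
\begin{align}\label{eq:def}
  r:=u_d-(\lambda+1)u,\qquad\varphi:=v_r,\qquad y:=\lambda u+\varphi.
\end{align}
Until Section~\ref{sec:con} there are no control constraints, so that
$\nz{r}\lesssim\nz{u_d}$ by~\eqref{eq:stab}.

\begin{lemma}\label{lem:split}
  The function $y$ solves the Neumann problem
  \begin{align}\label{eq:neumann}
    (\nabla y,\nabla v)=(r,v)\quad\text{for all }v\in H^1(\Omega).
  \end{align}
\end{lemma}
\begin{proof}
  For $v\in H^1_0(\Omega)$, the left-hand side is $(\nabla\varphi,\nabla v)$, which equals
  $(r,v)$ by the definition of $\varphi$. For $v\in\cH^1(\Omega)$, it is
  $\lambda(\nabla u,\nabla v)$, which equals $(r,v)$ because $B(u,v)=(u_d,v)$.
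  These two spaces span $H^1(\Omega)$.
\end{proof}

\subsection{Regularity of the solution}
Theorem~\ref{thm:main} requires no regularity. For the rates we use the following
classical result, cf.~\cite[Theorems~3.2.1.2 and~3.2.1.3]{Grisvard}. If $\Omega$ is convex
and $v$ is a weak solution of $-\Delta v=f\in L_2(\Omega)$ with homogeneous Dirichlet or
homogeneous Neumann conditions, then
\begin{align}\label{eq:shift}
  v\in H^2(\Omega)\quad\text{and}\quad|v|_{H^2(\Omega)}\lesssim\nz{f}.
\end{align}
This applies directly to $\varphi$ and $y$. In particular,
$u=(y-\varphi)/\lambda\in H^2(\Omega)$ on convex domains.

\section{Analysis of the discrete problem}
For $v\in H^1(\Omega)$, the Ritz projections $N_hv\in\Ss_h$ and $D_hv\in\Ss_{h,0}$ are
defined by
\begin{align*}
  (\nabla(v-N_hv),\nabla v_h)&=0\quad\text{for all }v_h\in\Ss_h,\qquad(v-N_hv,1)=0,\\
  (\nabla(v-D_hv),\nabla v_h)&=0\quad\text{for all }v_h\in\Ss_{h,0}.
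\end{align*}
Each minimizes the error in the gradient, so the inequalities of Poincar\'e and
Friedrichs give
\begin{align}\label{eq:cea}
  \no{y-N_hy}\lesssim\inf_{v_h\in\Ss_h}\nz{\nabla(y-v_h)},\qquad
  \no{\varphi-D_h\varphi}\lesssim\inf_{v_h\in\Ss_{h,0}}\nz{\nabla(\varphi-v_h)}.
\end{align}

\subsection{A priori analysis of the unconstrained problem}
We compare $u_h$ with the discrete counterpart of $u=(y-\varphi)/\lambda$, namely
\begin{align}\label{eq:z}
  z_h:=(N_hy-D_h\varphi)/\lambda,\qquad\text{for which}\quad
  \lambda(u-z_h)=(y-N_hy)-(\varphi-D_h\varphi).
\end{align}

\begin{lemma}\label{lem:id}
  Every solution of~\eqref{eq:disc} satisfies
  \begin{align}\label{eq:id}
    \nz{u-u_h}^2+\nz{u_h-z_h}^2+\frac{2\lambda}{\lambda+1}\nz{\nabla(u_h-z_h)}^2
    =\nz{u-z_h}^2.
  \end{align}
\end{lemma}
\begin{proof}
  Since $N_hy=\lambda z_h+D_h\varphi$, Lemma~\ref{lem:split} gives
  \begin{align}\label{eq:zh}
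    \lambda(\nabla z_h,\nabla v_h)+(\nabla D_h\varphi,\nabla v_h)=(r,v_h)
    \quad\text{for all }v_h\in\Ss_h.
  \end{align}
  For $v_h\in\Ss_{h,0}$, the second term alone equals $(r,v_h)$. Thus $z_h$ is discrete
  harmonic, and so is $e_h:=u_h-z_h$. Take $v_h=e_h$ in~\eqref{eq:disc}
  and~\eqref{eq:zh}. The terms with $\varphi_h$ and $D_h\varphi$ vanish, and subtraction
  leaves
  \begin{align*}
    \lambda\nz{\nabla e_h}^2=(\lambda+1)(u-u_h,e_h).
  \end{align*}
  Insert this into $\nz{u-z_h}^2=\nz{u-u_h}^2+\nz{e_h}^2+2(u-u_h,e_h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $u_d=0$, then $u=z_h=0$. Hence $u_h=0$ by~\eqref{eq:id}, and $v_h=\varphi_h$
  in~\eqref{eq:disc} gives $\varphi_h=0$. The square linear system~\eqref{eq:disc} is
  therefore uniquely solvable for every $u_d$.

  The identity~\eqref{eq:id} also gives $\no{u_h-z_h}\lesssim\nz{u-z_h}$. Let
  $w_h\in\Ss_h$ and $v_h\in\Ss_{h,0}$. By~\eqref{eq:z} and~\eqref{eq:cea}, where we
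  approximate $y$ by $\lambda w_h+v_h$ and $\varphi$ by $v_h$,
  \begin{align*}
    \no{u-u_h}\lesssim\no{u-z_h}\lesssim\nz{\nabla(u-w_h)}+\nz{\nabla(\varphi-v_h)}.
  \end{align*}
  As $\varphi=v_r$, the infimum of the last term is at most
  $\eta_h\nz{r}\lesssim\eta_h\nz{u_d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
  The nodal interpolant $I_h:H^2(\Omega)\to\Ss^1(\Tt_h)$ preserves zero boundary values and
  satisfies $\no{v-I_hv}\lesssim h|v|_{H^2(\Omega)}$, cf.~\cite[Theorem~4.4.20]{BS}.
  Let $\xi$ be either $y-N_hy$ or $\varphi-D_h\varphi$. We recall the textbook bounds
  \begin{align}\label{eq:ritz}
    \no{\xi}\lesssim h\nz{r},\qquad\nz{\xi}\lesssim h^2\nz{r}.
  \end{align}
  The first follows from~\eqref{eq:cea} and~\eqref{eq:shift}. For the second, let $v$ solve
  $-\Delta v=\xi$ with homogeneous Neumann or Dirichlet conditions, respectively; note
  that $y-N_hy$ has mean zero. Then
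  $\nz{\xi}^2=(\nabla(v-I_hv),\nabla\xi)\lesssim h\nz{\xi}\,\nz{\nabla\xi}$.

  By~\eqref{eq:id}, we have $\no{u-u_h}\lesssim\no{u-z_h}$ and $\nz{u-u_h}\le\nz{u-z_h}$.
  So~\eqref{eq:z} and~\eqref{eq:ritz} prove both estimates in $\Omega$. Those on $\Gamma$
  follow from the trace theorem and from the inequality
  $\|v\|_{L_2(\Gamma)}^2\lesssim\nz{v}\,\no{v}$ for $v\in H^1(\Omega)$,
  cf.~\cite[Theorem~1.6.6]{BS}.
\end{proof}

\subsection{A priori analysis of the constrained problem}\label{sec:con}
Now let $u$ be the constrained minimizer, and define $r$, $\varphi$, $y$
by~\eqref{eq:def}. Here $\nz{r}\lesssim\nz{u_d}+|c|$. The residual of~\eqref{eq:neumann} is
\begin{align*}
  \sigma(v):=(\nabla y,\nabla v)-(r,v)=B(u,v)-(u_d,v)+(\nabla\varphi,\nabla v).
\end{align*}
As in Lemma~\ref{lem:split}, it vanishes on $H^1_0(\Omega)$ and equals $B(u,v)-(u_d,v)$
for harmonic $v$. Replacing an admissible function by its harmonic part, we infer
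from~\eqref{eq:foc} that
\begin{align}\label{eq:sign}
  \sigma(v-u)\ge0\quad\text{for all }v\in H^1_{\ad}(\Omega).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
  Testing~\eqref{eq:disc:con} with $v_h\in\widetilde\Ss_{h,\ad}$ shows that $u_h$ must
  be the minimizer of $J$ on $\widetilde\Ss_{h,\ad}$, a closed convex set containing $c$.
  Testing with $u_h\pm\psi_h$ shows that
  $(\nabla\varphi_h,\nabla\psi_h)=(u_d,\psi_h)-B(u_h,\psi_h)$ for all
  $\psi_h\in\Ss_{h,0}$. These two conditions determine exactly one pair. This pair
  solves~\eqref{eq:disc:con}, because every $v_h\in\Ss_{h,\ad}$ is the sum of
  $v_h-D_hv_h\in\widetilde\Ss_{h,\ad}$ and $D_hv_h\in\Ss_{h,0}$.

  Let $w_h\in\widetilde\Ss_{h,\ad}$ and $e_h:=w_h-u_h\in\widetilde\Ss_h$. From
  $B(u_h,e_h)\ge(u_d,e_h)$ and $\sigma(u_h-u)\ge0$ we obtain
  \begin{align*}
    B(e_h,e_h)&\le B(w_h-u,e_h)+\sigma(e_h)-(\nabla\varphi,\nabla e_h)\\
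    &\le B(w_h-u,e_h)+\sigma(w_h-u)-(\nabla(\varphi-D_h\varphi),\nabla e_h).
  \end{align*}
  Young's inequality and the triangle inequality yield
  \begin{align}\label{eq:falk}
    \no{u-u_h}\lesssim\no{u-w_h}+\sigma(w_h-u)^{1/2}+\eta_h\nz{r}.
  \end{align}
  Under the further assumptions, $y\in H^2(\Omega)$ by~\eqref{eq:shift} applied to
  $\varphi$. Since $-\Delta y=r$, Green's formula gives
  $\sigma(v)=\int_\Gamma v\,\partial_ny$.

  (i) It suffices to consider $\eps<1/2$. The function $\partial_ny$ lies in $H^{1/2}$ of
  each side of the polygon. Hence it lies in $H^{1/2-\eps}(\Gamma)$, as extension by zero is
  bounded in $H^s$ for $0<s<1/2$, cf.~\cite[Section~1.4.4]{Grisvard}. With
  $t:=\|u-w_h\|_{H^{-1/2+\eps}(\Gamma)}$, we thus have $\sigma(w_h-u)\le C_\eps t$ and,
  by Poincar\'e's inequality,
  \begin{align*}
    \no{u-w_h}\lesssim\nz{\nabla(u-w_h)}+\Bigl|\int_\Gamma(u-w_h)\Bigr|
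    \le\nz{\nabla(u-w_h)}+C_\eps t.
  \end{align*}
  If $t\le1$, then $t\le t^{1/2}$ and~\eqref{eq:falk} gives the required bound. If $t>1$,
  then~\eqref{eq:stab}, applied to $u$ and $u_h$, gives $\no{u-u_h}\le C\le Ct^{1/2}$.

  (ii) The interpolant $I_hu$ is admissible because the bounds are constant, and $D_hu=0$
  because $u$ is harmonic. Hence $w_h:=I_hu+D_h(u-I_hu)$ lies in
  $\widetilde\Ss_{h,\ad}$, and $\no{u-w_h}\lesssim h|u|_{H^2(\Omega)}$. Moreover,
  $\eta_h\lesssim h$ by~\eqref{eq:shift}. In view of~\eqref{eq:falk}, it remains to show
  that $\sigma(w_h-u)=\sigma(I_hu-u)\le Ch^2$.

  Set $p:=|\partial_ny|$ and $q:=|\partial_su|$, where $\partial_s$ is the tangential
  derivative. As $u$ is continuous, the subset of $\Gamma$ where $a<u<b$ is relatively
  open. Small smooth variations of either sign with compact support in this set are
  admissible, so $p=0$ there by~\eqref{eq:sign}. On the level sets $\{u=a\}$ and $\{u=b\}$
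  we have $q=0$ almost everywhere. Thus $pq=0$ almost everywhere on $\Gamma$.
  On each boundary edge $E$ of $\Tt_h$, this and the Cauchy--Schwarz inequality imply
  \begin{align*}
    2\int_Ep\int_Eq=\int_E\int_E\bigl(p(x)-p(x')\bigr)\bigl(q(x')-q(x)\bigr)\,ds_x\,ds_{x'}
    \le h^2\,|\nabla y|_{H^{1/2}(E)}\,|\nabla u|_{H^{1/2}(E)},
  \end{align*}
  where $|v|_{H^{1/2}(E)}^2=\int_E\int_E|v(x)-v(x')|^2|x-x'|^{-2}\,ds_x\,ds_{x'}$.
  Also $|I_hu-u|\le\int_Eq$ on $E$, since the values of $I_hu$ lie between those of $u$
  at the endpoints. Summing over the edges and applying the trace theorem to $\nabla y$ and
  $\nabla u$, we conclude that
  \[
    \sigma(I_hu-u)\le\sum_E\int_Ep\int_Eq
    \lesssim h^2\|y\|_{H^2(\Omega)}\|u\|_{H^2(\Omega)}.\qedhere
  \]
\end{proof}

\end{document}
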